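\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{C}_\textnormal{obst}}
\newcommand{\qs}{q_\textnormal{start}}
\newcommand{\qg}{q_\textnormal{goal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\texttt{<a>}}
\newcommand{\pb}{\texttt{<b>}}
\newcommand{\step}[1]{\par\bigskip\noindent\emph{#1}\par\medskip}

\begin{document}
\title{On the Running Time of Probabilistic Cell Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic Cell Decomposition (PCD) is a path planner that refines a partition into boxes by sampling the boxes that appear to be occupied. Its completeness analysis counts iterations. We count collision checks instead. For the basic algorithm, started by checking the straight segment from start to goal, we show that in every dimension $n\ge2$ a single box obstacle with a sufficiently narrow gap makes the expected number of checks infinite. A gap of width $\eps$ costs $\exp(\Omega(1/\eps))$ checks with probability bounded away from zero. In suitable planar polygonal scenes this probability is arbitrarily close to one, even if free samples from path checking are stored. A small change, which discards free samples within a shrinking margin of colliding ones, reduces the expected number of point and path checks to $O(\eps^{-3n})$ for every closed obstacle region that admits a path of clearance $\eps$.
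\end{abstract}

\section{Introduction}
A sampling-based path planner has to join two points of a configuration space while avoiding obstacles that it can see only through a collision checker. The usual guarantee is probabilistic completeness: a solvable query is eventually solved with probability one. For the best known planners this guarantee comes with a rate. If a path of positive clearance exists, the failure probabilities of Probabilistic Roadmaps (PRM) and Rapidly-exploring Random Trees (RRT) decay exponentially in the number of samples \cite{kkl,rrt}. For PRM in fixed dimension, the expected work is polynomial in the length and the inverse clearance of the path.

Lingelbach introduced Probabilistic Cell Decomposition (PCD) in \cite{pcd}. His completeness analysis for semi-algebraic obstacles \cite{complete}, which is the work closest to ours, concludes that the expected number of iterations is finite. One iteration, however, samples \emph{every} possibly occupied cell. How many such cells are there, and hence how long does PCD actually take? We know of no earlier treatment of this question.

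We show that the number of cells grows exponentially, with positive probability, as soon as a possibly occupied cell contains a nearly axis-parallel piece of obstacle boundary. This growth continues while the planner waits for a sample in a narrow passage elsewhere. Suppose that the first path checked is the straight segment. For a class of walls with passages of small volume $v$, the number $T$ of collision checks of the basic algorithm then satisfies
\[
P(T\ge t)\ge\pi_0\,t^{-\Lambda v}\qquad\text{for all }t\ge1,
\]
with positive constants $\pi_0,\Lambda$ independent of $v$. For small $v$ the mean is infinite. One rectangle in the unit square is already an example. In a second, planar family of scenes, $\pi_0$ can be taken arbitrarily close to one. That bound also covers the version recommended for applications in \cite{complete}, which stores the free samples found during path checks. Finally, we give a modification of either version whose expected number of checks is polynomial in the inverse clearance, in fixed dimension.

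Heavy-tailed running times of planners have been studied experimentally and treated by restarts \cite{wb,restarts}. By the bounds quoted above, those of PRM and RRT still have finite moments of all orders. That an exponentially growing cost and a geometric waiting time combine into a power law is known from backtrack search \cite{cgs}. Our main task is to prove the exponential growth. For this we borrow the tagged fragment from the theory of random fragmentation \cite{bertoin}.

The next section specifies the algorithm. We then describe the difficulties of the analysis, outline the argument, and state and prove the results.

\section{Probabilistic Cell Decomposition}
\subsection{Notation}
Let $\C=[0,1]^n$ with $n\ge2$, let $\Ob\subset\C$ be closed, and let $\qs,\qg\notin\Ob$. Points of $\Ob$ are \emph{colliding}, and all other points are \emph{free}. We write $\mu$ for Lebesgue measure. A path has \emph{clearance} $\eps$ if its distance from $\Ob$ in the maximum norm is at least $\eps$.

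PCD maintains a partition of $\C$ into closed axis-parallel boxes with disjoint interiors, called cells. Each cell stores a nonempty finite set of samples. It is \emph{possibly free} if these are all free and \emph{possibly occupied} if they are all colliding. A \emph{channel} is a sequence of possibly free cells from the cell of $\qs$ to the cell of $\qg$ in which consecutive cells share an $(n-1)$-dimensional piece of boundary.

\subsection{The Basic Algorithm}
We use the algorithm of \cite{complete}. At first the only cell is $\C$, with samples $\qs$ and $\qg$. An iteration has two parts.
\begin{itemize}
\item[\pa] While a channel exists, select one and check a path from $\qs$ to $\qg$ inside it. If the path is free, stop. Otherwise store one colliding point of the path in its cell, and split that cell.
\item[\pb] Draw one uniform point in each possibly occupied cell, check it and store it. Split the cells whose new point is free.
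\end{itemize}
A cell whose new sample $x$ disagrees with its old samples is \emph{split} as follows. As long as the box containing $x$ holds old samples, let $y$ be the one nearest to $x$ in Euclidean distance. Choose the coordinate $i$ that maximizes $|x_i-y_i|$, and \emph{cut} the box perpendicular to axis $i$ at $(x_i+y_i)/2$. The part containing $y$ becomes a cell of the old type and keeps the samples lying in it. The last box containing $x$ becomes a cell of the other type. Ties may be broken arbitrarily; in \pb{} they have probability zero.

The basic algorithm forgets the free points met in \pa. The \emph{storing version} keeps any finite number of free points of each checked path.

The choices of channels, paths and reported collisions are arbitrary, with one exception. In Propositions~\ref{P:wall} and~\ref{P:typical} we take
\begin{equation}\label{E:query}
\qs=(0,\tfrac12,\dots,\tfrac12),\qquad\qg=(1,\tfrac12,\dots,\tfrac12),
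\end{equation}
and assume that the very first path checked is the segment between them.

\section{Running Time}
\begin{definition}[Running time]
The running time $T$ is the total number of path checks in \pa{} and point checks in \pb. If PCD never stops, $T=\infty$.
\end{definition}
Charging one unit for a whole path check only strengthens the lower bounds. The upper bound is to be read in the same units.

\subsection{Challenges}
\begin{LaTeXdescription}
\item[Loss of cells.] Only cells with a part of the free space can be split in \pb. A split hands some of the obstacle boundary to a possibly free cell, and the other new cells may lie entirely inside the obstacle. It is not evident that branching outweighs these losses.
\item[Inherited samples.] Colliding samples are passed on and determine later cuts. The shape of a cell therefore does not determine the law of its future.
\item[Slow cells.] A cell with a small free fraction waits a long time for its split. Exponential growth per generation gives exponential growth per iteration only if cells keep returning to a bounded range of shapes.
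\end{LaTeXdescription}

\subsection{Notation}
Put $d=n-1$ and write $x=(x',x_n)$. We call the last coordinate vertical. The cutting rule commutes with translations, dilations, and permutations and reflections of the axes, and we use these freely. Constants in $O(\cdot)$ depend only on $n$.

Until the proof of Proposition~\ref{P:margin}, ``cell'' without qualification means a possibly occupied cell $(\kappa,S)$, with box $\kappa$ and sample set $S$. Its \emph{free fraction} is $\mu(\kappa\setminus\Ob)/\mu(\kappa)$. Its \emph{children} are the possibly occupied cells created when it is split.

Give each cell at birth its own sequence of independent uniform points in its box, called its \emph{draws}. It uses one draw per iteration until one is free. Part \pa{} never changes a possibly occupied cell, so the descendants of a cell are determined by draws alone, in both versions of PCD. We let them evolve forever, even after PCD has stopped.

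Let $Z_k$ be the number of cells descended from $(\kappa,S)$ that are present $k$ iterations later, counting the cell itself if it is still unsplit. Every split leaves a child, so $Z_k$ is nondecreasing. Every cell holds a sample and gains at most one per iteration, so $Z_k\le2^k|S|$.

An \emph{exploration} reveals draws of a cell and its descendants one at a time, deciding from what it has seen where to continue and when to stop. A cell is \emph{examined} if one of its draws has been revealed. Given the outcome, the cells that were born but not examined evolve independently, each as a newborn cell.

\begin{definition}[Flat point]
A point $z$ is \emph{$\sigma$-flat with radius $r$} if the cube $Q=z+[-r,r]^n$ lies in $\C$ and, after permuting and reflecting the axes,
\[
\Ob\cap Q=\{x\in Q: x_n\le f(x')\},
\]
where $f(z')=z_n$ and $f$ is $\sigma$-Lipschitz in the maximum norm.
\end{definition}
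Faces of axis-parallel boxes supply $0$-flat points. If $\Ob$ is a compact domain with $C^1$ boundary in the interior of $\C$, a highest point of it is $\sigma$-flat for every $\sigma>0$.

\begin{definition}[Standard cell]
A cell $B\times[y^-,y^+]$ is \emph{$\sigma$-standard with scale $s$} if it holds exactly one sample, all sides of $B$ lie in $[s,16s]$, and its colliding part is $\{x_n\le f(x')\}$ for a $\sigma$-Lipschitz function $f$ such that $f-y^-$ and $y^+-f$ take values in $[s,3s]$.
\end{definition}

\subsection{Outline}
Consider a standard cell of scale one on a horizontal boundary. With probability at least of order $\beta$, it is cut at a height of about $\beta$ above the boundary. The lower child then has a thin free layer. We show that this child breaks up into cells of width comparable to $\beta$ while losing only a fraction of its base. Each piece has a fixed chance of producing a standard cell, so we expect at least of order $1/\beta$ of them.

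Thus every dyadic value of $\beta$ contributes at least a fixed amount to the expected number of standard descendants. Sufficiently many values of $\beta$ together make the branching supercritical. Since only finitely many are needed, the construction takes bounded time and survives a small perturbation of the boundary. It remains to keep the passage blocked while the cells multiply.

\subsection{Proof}
\begin{proposition}\label{P:growth}
For every $n\ge2$ there are $\sigma,\lambda>0$ with the following property. If the interior of a possibly occupied cell contains a $\sigma$-flat point, then with positive probability
\[
\liminf_{k\to\infty}\frac1k\ln Z_k\ge\lambda .
\]
\end{proposition}

Put $\Lambda=20/\lambda$. For $v>0$ and $0<r\le1/50$, call $\Ob$ a \emph{$(v,r)$-wall} if
\begin{itemize}
\item it lies in $\{0.4\le x_1\le0.6\}$ and meets the segment between the points \eqref{E:query};
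\item the free part of the \emph{core} $\{0.41\le x_1\le0.59\}$ has volume at most $v$;
\item it has a $\sigma$-flat point $z$ with radius $r$ and $z_1\ge0.59$.
\end{itemize}

\begin{proposition}\label{P:wall}
There are $v_0(n)>0$ and $\pi_0(n,r)>0$ such that, for every $(v,r)$-wall with $v\le v_0$, the basic algorithm started with the segment satisfies
\[
P(T\ge t)\ge\pi_0\,t^{-\Lambda v}\qquad\text{for all }t\ge1.
\]
In particular, $E(T^\alpha)=\infty$ for all $\alpha\ge\Lambda v$, and $T\ge e^{1/(\Lambda v)}$ with probability at least $\pi_0/e$.
\end{proposition}

For small $\eps$, the single box $[0.4,0.6]\times[0,1]^{n-2}\times[0,1-\eps]$ is an $(\eps,1/50)$-wall. A slab with an off-center tunnel of width $\eps$ in all $d$ transverse directions gives $v=\eps^{n-1}$. In both scenes there is a path of bounded length and clearance $\eps/2$.

For $n=2$ and $0<b,\eps<1/12$, define a polygonal scene by
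\[
H_\eps=\Big\{x\in\C:\ \big|x_2-\tfrac14-\tfrac12|x_1-\tfrac12|\big|<\eps\Big\},\qquad
O_{b,\eps}=\{x\in\C:x_2\le1-b\}\setminus H_\eps .
\]
Its free space consists of the V-shaped corridor $H_\eps$, which joins $\qs$ to $\qg$, and a separate strip of height $b$ along the top.

\begin{proposition}\label{P:typical}
Let $n=2$ and $0<\eta<1$. There are $b,\eps_0>0$ such that, for $\Ob=O_{b,\eps}$ with $\eps\le\eps_0$, both versions of PCD started with the segment satisfy
\[
P(T\ge t)\ge(1-\eta)\,t^{-\Lambda\eps}\qquad\text{for all }t\ge1.
\]
In particular, $T\ge e^{\eta/(\Lambda\eps)}$ with probability at least $1-2\eta$.
\end{proposition}

Our remedy adapts the resolution limit of classical cell decomposition \cite{latombe}. The \emph{margin rule} acts just before a cell is split in iteration $k$. It deletes every free sample of that cell, other than $\qs$ and $\qg$, whose maximum-norm distance from a colliding sample of the cell is less than $r_k=k^{-1/(2n)}$. If no free sample remains, the cell is declared possibly occupied and is not cut. The rule needs no knowledge of the clearance.

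\begin{proposition}\label{P:margin}
Let $\Ob$ be any closed set, and let $\qs$ and $\qg$ be any points joined by a path of clearance $\eps\in(0,1]$. With the margin rule, both versions of PCD satisfy $E(T)=O(\eps^{-3n})$.
\end{proposition}

\step{Three splits can produce a standard cell at a flat point}

\begin{lemma}\label{L:isolate}
There is $\omega=\omega(n)>0$ with the following property. Let $z$ be $\sigma$-flat with radius $r$ and cube $Q$, where $\sigma\le1/200$. Let $(\kappa,S)$ be a cell with $Q\subset\kappa$ and $Q\cap S=\emptyset$, and put $s=r/100$. With probability at least
\[
\left(\frac{\omega\,\mu(Q)}{\mu(Q\cup(\kappa\setminus\Ob))}\right)^{2n+2},
\]
an exploration finds an unexamined $\sigma$-standard cell of scale $s$ in $Q$, whose top and bottom are at distances in $[1.9s,2.1s]$ from the level $z_n$. The exploration examines at most three cells, each reaching at least $s$ above and below this level. With probability at least $(\omega\mu(Q)/\mu(\kappa))^{2n+2}$, it succeeds within $2n+2$ iterations.
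\end{lemma}
\begin{IEEEproof}
Normalize so that $z=0$ and $s=1$. Then $Q=[-100,100]^n$ and $|f|\le1/2$. Call a draw \emph{relevant} if it lies in $Q$ or is free. We require the successive relevant draws of three cells to lie within Euclidean distance $0.1$ of the points listed below. The sign of the last coordinate then determines whether such a draw collides, and the stated cut positions are accurate to within $0.1$. Samples outside $Q$ are more than $50$ away from the prescribed free draws, so they do not affect these cuts.
\begin{enumerate}
\item In $\kappa$, prescribe $-40e_1-e_n$ and then $-40e_1+5e_n$. The first cut is at $x_n=2$. Pass to the child below it.
\item Prescribe $-5e_n$, the points $\pm8e_i-e_n$ for $2\le i\le d$, the point $10e_1-e_n$, and finally the free point $e_n$. The colliding points have distances $6$, $\sqrt{68}$ and $\sqrt{104}$ from $e_n$, and the one from step 1 has distance more than $39$. The first cuts are therefore at $x_n=-2$, then at $x_i=\pm4$ in some order, and then at $x_1=5$. Pass to the child created by the last of these.
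\item Prescribe $30e_1+e_n$. The only stored sample in $Q$ is the one near $10e_1-e_n$, so the first cut is at $x_1=20$.
\end{enumerate}
The resulting child is $[5,20]\times[-4,4]^{n-2}\times[-2,2]$, up to $0.1$ in each face. It holds one sample and is $\sigma$-standard.

There are $2n+2$ prescribed balls, and each lies in the cell being sampled. Let $\omega$ be the ratio of the volume of one ball to $\mu(Q)$. Relevant draws are uniform on a subset of $Q\cup(\kappa\setminus\Ob)$, which gives the first bound. Prescribing all draws, instead of only the relevant ones, gives the second.
\end{IEEEproof}

\step{A thin free layer breaks up with little loss}

In the \emph{half-space model}, the colliding draws are those with $x_n\le0$. A cell $B\times[-a,b]$ with $a,b>0$ has \emph{base} $B$, \emph{depth} $a$ and \emph{height} $b$. We allow its initial samples to be arbitrary points of the box, treated as colliding. This will permit us to perturb the boundary, and it does not affect Lemma~\ref{L:isolate}.

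Put $\delta=1/(4d)$. For a cell of height one, define its base volume and its \emph{weight} by
\[
V=\mu(B),\qquad M=\sum_{c\in S}(1+|c_n|)^{-2}.
\]
The cell is \emph{admissible} if all sides of $B$ are at least one and $a\ge V^\delta$.

Run such a cell until its first free draw $q$. The point $q$ is uniform on $B\times(0,1]$ and independent of the earlier draws, which we call the \emph{new samples}. For measurable $R\subset B\times[-a,0]$, the number of new samples in $R$ is geometric, with
\begin{equation}\label{E:geom}
\text{mean }\ \frac{\mu(R)}V\qquad\text{and}\qquad
P(\text{no new sample in }R)=\frac V{V+\mu(R)}.
\end{equation}
Hence the weight $M^+$ just before the split satisfies
\begin{equation}\label{E:weight}
E(M^+)\le M+\int_0^\infty(1+y)^{-2}\,dy=M+1.
\end{equation}

Call the split \emph{clean} if all colliding samples, old and new, are at maximum-norm distance more than $\rho=4V^\delta$ from $q$. A cut is \emph{lateral} if it is perpendicular to one of the first $d$ axes, and a child is lateral if such a cut creates it. Let $F$ be the base of the resulting possibly free cell. Let $u\in[0,1]^d$ be the relative position of $q'$ in $B$, and put
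\[
U=\max_{i\le d}\max(u_i,1-u_i),\qquad\theta=E(U^{1-\delta})<1.
\]

\begin{lemma}\label{L:split}
For an admissible cell the following hold, where $V'$ and $M'$ refer to lateral children.
\begin{enumerate}
\item[(a)] In a clean split, all lateral children are admissible and have $V'\le\min(UV,V-1)$. Their bases and $F$ tile $B$.
\item[(b)] $P(\text{not clean})\le200(M+1)V^{-\delta}$.
\item[(c)] $E(\mu(F)/V;\ \text{clean})\le3^dV^{-\delta/2}$.
\item[(d)] $E(\sum (V')^{1-\delta}M';\ \text{clean})\le\theta V^{1-\delta}(M+1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Every cut of a clean split is more than $\rho/2$ away from both of its samples. No horizontal cut lies above $q$, because the height is $1<\rho$. A horizontal cut below $q$ lies below the level $1-\rho/2\le-V^\delta$. A lateral cut leaves width at least $\rho/2\ge1$ on both sides. Thus the box containing $q$ always has height one, depth at least $V^\delta$, and base sides at least one. The same is true of each lateral child. Horizontal cuts do not change the base, which gives the tiling. Since $\mu(F)\ge1$, we get $V'\le V-1$. A lateral child lies on one side of $q$ in some coordinate $i\le d$, so $V'\le UV$.

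(b) A sample $c$ within distance $\rho$ of $q$ has $|c_n|\le\rho$. At most $(1+\rho)^2M^+$ samples satisfy this inequality. Some side of $B$ has length at least $V^{1/d}=V^{4\delta}$, so $q$ is within $\rho$ of a given point with probability at most $2\rho V^{-4\delta}$. By independence and \eqref{E:weight}, the probability in question is at most $25V^{2\delta}(M+1)\cdot8V^{-3\delta}$.

(c) Let $\xi$ be an independent uniform point of $B$, with relative position $w$. Let $R$ be the product of the box spanned by $\xi$ and $q'$ with $[-V^\delta,0]$. If the split is clean and $\xi\in F$, then $R$ lies in the possibly free cell and contains no new sample. Given $q$ and $\xi$, by \eqref{E:geom} this has probability at most
\[
\Big(1+V^\delta\prod_i|u_i-w_i|\Big)^{-1}\le V^{-\delta/2}\prod_i|u_i-w_i|^{-1/2}.
\]
The factors of the product are independent and have mean $8/3$.

(d) By (a), the sum is at most $(UV)^{1-\delta}M^+$. Now use \eqref{E:weight} and the independence of $U$ and $M^+$.
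\end{IEEEproof}

Fix a threshold $A\ge1$ and an admissible cell with base volume $V_0>A$. Examine it until it is split. If the split is clean, do the same recursively with every lateral child of base volume greater than $A$. The lateral children of these clean splits that satisfy $V\le A$ and $M\le A$ are called \emph{fragments}. They are unexamined, and their bases have disjoint interiors. By Lemma~\ref{L:split}(a), at most $V_0$ generations of at most $V_0$ cells each are examined, and there are at most $V_0$ fragments.

\begin{lemma}\label{L:fragments}
For every $\eta>0$ there is $A=A(n,\eta)$ such that, if the initial admissible cell has $V_0>A$ and weight $M_0\le(V_0/A)^\delta$, the expected total base volume of its fragments is at least $(1-\eta)V_0$.
\end{lemma}
\begin{IEEEproof}
Choose an independent uniform point $\xi$ in the initial base. Follow the chain of cells $\kappa_0,\kappa_1,\dots$ in which $\kappa_{j+1}$ is the lateral child of $\kappa_j$ whose base contains $\xi$. The chain ends at $\kappa_j$ if $V_j\le A$, if the split of $\kappa_j$ is not clean, or if $\xi\in F$. Given $\kappa_0,\dots,\kappa_j$ with their samples at birth, $\xi$ is uniform on the base of $\kappa_j$. It suffices to show that the chain ends in a fragment with probability $1-O(A^{-\delta/2})$.

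Let $I_j$ indicate that $\kappa_j$ exists and $V_j>A$. At each split, $U\le3/4$ with conditional probability $2^{-d}$. Since $V_j$ decreases, the expected number of $j$ with $A(4/3)^l<V_j\le A(4/3)^{l+1}$ is at most $2^d$ for each $l\ge0$. Summing over $l$ gives
\begin{equation}\label{E:green}
\sum_jE(I_jV_j^{-\alpha})=O(A^{-\alpha})\qquad\text{for }\alpha\in\{\delta/2,\delta\}.
\end{equation}

Put $m_j=E(M_jV_j^{-\delta};\ \kappa_j\text{ exists})$. A lateral child is followed with probability $V'/V_j$, so Lemma~\ref{L:split}(d) yields
\[
m_{j+1}\le\theta\big(m_j+E(I_jV_j^{-\delta})\big).
\]
As $m_0\le A^{-\delta}$ and $\theta<1$, we obtain
\begin{equation}\label{E:mass}
\sum_jm_j=O(A^{-\delta}).
\end{equation}

By Lemma~\ref{L:split}(b), \eqref{E:green} and \eqref{E:mass}, the chain ends with a split that is not clean with probability $O(A^{-\delta})$. By Lemma~\ref{L:split}(c) and \eqref{E:green}, it ends with a clean split and $\xi\in F$ with probability $O(A^{-\delta/2})$. Finally, if it ends with $V_j\le A$ and $M_j>A$, then $M_jV_j^{-\delta}>A^{1-\delta}$. By \eqref{E:mass} this has probability $O(1/A)$.
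\end{IEEEproof}

\begin{lemma}\label{L:renew}
There is $p=p(n,A)>0$ such that, in any fragment, an exploration of at most three cells finds with probability at least $p$ an unexamined $0$-standard cell of scale $s=1/(2000A)$ inside $\{|x_n|\le1\}$. Its height and depth lie in $[1.9s,2.1s]$, and the examined cells have height at least $s$.
\end{lemma}
\begin{IEEEproof}
Each sample in $B\times[-1,1]$ contributes at least $1/4$ to the weight, so there are at most $4A$ of them. This box contains $\lfloor4A\rfloor+1$ disjoint cubes of radius $1/(20A)$ centered on the level $x_n=0$. One of them, $Q$, contains no sample. Apply Lemma~\ref{L:isolate}, noting that $Q$ and the free part of the fragment have total volume at most $1+A$.
\end{IEEEproof}

\step{Standard cells multiply in bounded time}

\begin{lemma}\label{L:cost}
Suppose that an exploration in the half-space model examines at most $N$ cells, each of height at least $h$ and vertical side at most $6$. Then its number $D$ of draws satisfies $E(D)\le6N/h$, and all cells it finds are born within $D$ iterations. If a measurable set meets every vertical line in length at most $\tau$, some draw falls in this set with probability at most $6N\tau/h^2$.
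\end{lemma}
\begin{IEEEproof}
Given the past, each draw is free with probability at least $h/6$ and falls in the set with probability at most $\tau/h$. This gives both estimates. The time until a cell is born is the total number of draws of its ancestors in the exploration.
\end{IEEEproof}

\begin{lemma}\label{L:cycle}
There are $\sigma\in(0,1/200]$ and integers $m,N$, depending only on $n$, with the following property. In every $\sigma$-standard cell, an exploration finds a random number $X\le N$ of unexamined $\sigma$-standard descendants with disjoint interiors, all born within $m$ iterations, and $E(X)\ge2$.
\end{lemma}
\begin{IEEEproof}
Normalize the scale to one, and translate so that $f$ vanishes somewhere. Then $|f|\le16\sigma$ and $\kappa=B\times[-a,b]$ with $a,b\in[1,3]$. Let $c^0$ be the stored sample. We first work in the half-space model.

\emph{A cut just above the boundary.} Put $r=1/(100n)$. Choose $z'$ with $z'+[-r,r]^d\subset B$ and $|z_1-c^0_1|\ge1/3$. For $\beta=2^{-j}\le r$, let $G_j$ be the event that the first two draws $c,q$ satisfy
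\[
c',q'\in z'+[-r,r]^d,\qquad-4r\le c_n\le-3r,\qquad\beta/2<\frac{c_n+q_n}2\le\beta .
\]
These events are disjoint. Since $\mu(\kappa)\le6\cdot16^d$, there is $c_1=c_1(n)>0$ with
\[
P(G_j)=\frac{(2r)^{2d}\,r\,\beta}{\mu(\kappa)^2}\ge c_1\beta .
\]
On $G_j$, the vertical distance between $q$ and $c$ lies in $(6r,10r]$, and their other coordinates differ by at most $2r$. Hence $\|q-c\|_2\le0.1<\|q-c^0\|_2$. The first cut is therefore horizontal, at a height $b'\in(\beta/2,\beta]$. The child below it has base $B$, depth $a$ and at most two samples.

\emph{The yield of this child.} Dilate it by $1/b'$. Its base sides are at least one, and
\[
V_0\ge1/\beta,\qquad V_0^\delta\le(16/b')^{1/4}\le a/b',\qquad M_0\le2 .
\]
Take $A=A(n,1/2)$. For all $j\ge j_0(n)$, Lemma~\ref{L:fragments} applies and gives at least $V_0/(2A)$ fragments in expectation. By Lemma~\ref{L:renew}, the expected number of standard cells found on $G_j$ is at least
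\[
c_1\beta\cdot\frac p{2A\beta}=\frac{c_1p}{2A}.
\]
This does not depend on $j$. Choose $j_1=j_1(n)$ with $(j_1-j_0+1)c_1p/(2A)\ge4$. Carry out the exploration just described if $G_j$ occurs for some $j_0\le j\le j_1$, and stop otherwise. The expected number of standard cells found is at least $4$.

\emph{Bounded time and the true boundary.} As $j\le j_1$, there are $N$ and $h>0$, depending only on $n$, such that at most $N$ cells are examined, at most $N$ standard cells are found, the examined cells have height at least $h$, and the standard cells have scale at least $h$. Here lengths are again measured in the scale of $\kappa$.

Abort the exploration, and set $X=0$, if it needs more than $m$ draws or if a draw falls in the slab $\{|x_n|\le16\sigma\}$. By Lemma~\ref{L:cost}, we can choose $m$ so large and $\sigma\le\min(1/200,h/32)$ so small that each of these events has probability at most $1/N$. Then $E(X)\ge4-2=2$.

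Inside $\kappa$, the half-space and the true obstacle agree outside the slab. Until it is aborted, the exploration therefore produces the same cells for both. A cell found with scale $s\ge h$ has height and depth in $[1.9s,2.1s]$, while $|f|\le s/2$. So it is $\sigma$-standard for the true obstacle.
\end{IEEEproof}

From now on $\sigma$ is as in Lemma~\ref{L:cycle}, and $\lambda=m^{-1}\ln(3/2)$. We say that a cell \emph{explodes} if $Z_k\ge e^{\lambda k}/2$ for all $k\ge0$.

\begin{lemma}\label{L:explode}
There is $p_*=p_*(n)>0$ such that every $\sigma$-standard cell explodes with probability at least $p_*$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{L:cycle} to the cell, then to each cell found, and so on. Let $Y_g$ be the number of cells in round $g$, with $Y_0=1$. Given the past and $Y_g=y$, the number $Y_{g+1}$ is a sum of $y$ independent integers in $[0,N]$, each with mean at least $2$. Each is at least $2$ with probability at least $1/N$. Together with Chebyshev's inequality, this gives
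\[
P\big(Y_{g+1}\ge\tfrac32y\mid\text{past}\big)\ge\max\big(N^{-y},\,1-4N^2/y\big).
\]
For $y\ge(3/2)^g$, the right side is bounded away from zero and is at least $1-4N^2(2/3)^g$. The product of these bounds over $g$ is a positive number $p_*$. So with probability at least $p_*$ we have $Y_g\ge(3/2)^g$ for all $g$.

The cells of round $g$ have disjoint interiors and are born within $gm$ iterations. Each contains a possibly occupied cell at all later times. Hence $Z_k\ge(3/2)^{\lfloor k/m\rfloor}\ge e^{\lambda k}/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{P:growth}]
The boundary near the flat point contains infinitely many $\sigma$-flat points, and $S$ is finite. One of them is therefore the center of a small cube that lies in the cell and contains no sample. Apply Lemmas~\ref{L:isolate} and~\ref{L:explode}.
\end{IEEEproof}

\step{A blocked passage turns exponential growth into a power law}

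Call a cell a \emph{barrier} if every free path from $\qs$ to $\qg$ meets its interior relative to $\C$. Paths in channels avoid this interior, so PCD cannot stop while a barrier is present. Every ancestor of a barrier is a barrier.

\begin{lemma}\label{L:barrier}
Suppose that the first path check fails. Suppose also that, with probability at least $\pi$, an exploration of the resulting cell finds a barrier of free fraction at most $\varphi\le1/2$ and $\ell$ cells that are $\sigma$-standard, all unexamined, with disjoint interiors, and born by the end of iteration $k_0$. Then for $t\ge1$,
\[
P(T\ge t)\ge\pi\,\big(1-(1-p_*)^\ell\big)\,e^{-2\varphi(k_0+1+1/\lambda)}\;t^{-2\varphi/\lambda}.
\]
\end{lemma}
\begin{IEEEproof}
Put $k=\lceil\lambda^{-1}\ln(2t)\rceil$, and condition on a successful exploration. The first $k_0+k$ draws of the barrier all collide with probability at least $(1-\varphi)^{k_0+k}\ge e^{-2\varphi(k_0+k)}$. Independently, one of the standard cells explodes with probability at least $1-(1-p_*)^\ell$.

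If both events occur, then either some part \pa{} never ends, so that $T=\infty$, or PCD reaches part \pb{} of iteration $k_0+k+1$. There it checks at least $e^{\lambda k}/2\ge t$ points. Finally, $k\le\lambda^{-1}\ln t+1/\lambda+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{P:wall}]
By reflection, assume that the flat point has $z_2\ge1/2$. The first path check reports a point $c^0$ of the segment with $0.4\le c^0_1\le0.6$. It creates the cell
\[
[c^0_1/2,\,(1+c^0_1)/2]\times[0,1]^d\ \supset\ [0.3,0.7]\times[0,1]^d .
\]
We prescribe four draws, each with its type and to within Euclidean distance $0.005$. Only the first two coordinates are listed, and the others equal $1/2$. Cut positions are accurate to within $0.005$.

First prescribe a colliding draw at $(0.5,0.05)$ and a free draw at $(0.38,0.05)$. The sample $c^0$ is more than $0.44$ away from the free draw, so the first cut is at $x_1=0.44$.

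In the child to the right of this cut, prescribe a colliding draw at $(0.58,0.25)$ and a free draw at $(0.62,0.05)$. The nearest sample is the one at $(0.5,0.05)$, and it causes a cut at $x_1=0.56$. The next is the one at $(0.58,0.25)$, and it causes a cut at $x_2=0.15$.

The first of these two children is a full slab in the core, of width at least $0.11$. It is a barrier of free fraction at most $10v$. The second contains $z+[-r,r]^n$ and holds at most two samples.

Let $v_0$ be half the volume of a ball of radius $0.005$. The two balls prescribed for free draws are entirely free. The other two lie in the core, so at least half of each is colliding. The four prescriptions therefore hold with probability at least $v_0^4$.

The cube $z+[-r,r]^n$ contains three disjoint cubes of radius $r/4$ centered on the boundary graph, and one of them contains no sample. By the last assertion of Lemma~\ref{L:isolate}, a standard cell is born in it by iteration $k_0=2n+6$, with probability bounded below in terms of $n$ and $r$. Lemma~\ref{L:barrier}, with $\ell=1$ and $\varphi=10v$, gives the tail bound. The remaining claims follow from $E(T^\alpha)=\int_0^\infty\alpha t^{\alpha-1}P(T\ge t)\,dt$ and from the choice $t=e^{1/(\Lambda v)}$.
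\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{P:typical}]
Put $\zeta=\eta/7$ and $A=A(2,\zeta/2)$, and choose $\ell$ with $(1-p_*)^\ell\le\zeta$.

The first segment collides exactly where $2\eps\le x_1\le1-2\eps$. In both versions, all samples present at the first split lie on this segment. The first cell is therefore $I\times[0,1]$, with one sample and with $\mu(I)\ge(1-4\eps)/2\ge1/4$. All estimates below are uniform over such cells.

We first explore this cell with the obstacle $\{x_2\le1-b\}$. Translate its boundary to level zero and dilate by $1/b$. Then $1/(4b)\le V_0\le1/b$, the depth is $(1-b)/b$, and $M_0\le1$. For small $b$, Lemma~\ref{L:fragments} applies.

\emph{Standard cells.} By Markov's inequality, with probability at least $1-\zeta$ the fragments cover half of the base. There are then at least $V_0/(2A)$ of them. The trials of Lemma~\ref{L:renew} in different fragments are independent. So for small $b$, at least $\ell$ standard cells are found with probability at least $1-2\zeta$. In the original coordinates they lie in $\{x_2\ge1-2b\}$, which does not meet $H_\eps$.

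\emph{A barrier.} Consider the first split, with free draw $q$ and $\rho=4V_0^{1/4}$. Let $I^*$ be the part of the base within $\rho/2$ of $q_1$. For small $b$ it has length at least $\rho/2$. By Lemma~\ref{L:split}(b) and \eqref{E:geom}, with probability at least $1-402V_0^{-1/4}$ the split is clean and there is a new sample $c^*$ in $I^*\times[-V_0/4,0]$. Take $b$ so small that this probability is at least $1-\zeta$.

No lateral cut of a clean split separates $c^*$ from $q$. Hence a horizontal cut occurs, and the first one is caused by a sample no farther from $q$ than $c^*$. For small $b$,
\[
\|q-c^*\|_2\le1+V_0/4+\rho/2\le V_0/3 .
\]
So this cut lies below the boundary, at depth at most $V_0/6$. In the original coordinates it creates a child $I'\times[0,y]$ with $3/4\le y<1-b$. This child is not lateral, so it is never examined.

For the obstacle $O_{b,\eps}$, every free path from $\qs$ to $\qg$ stays in $H_\eps\subset\{x_2<3/4\}$ and takes every value of $x_1$. The child is therefore a barrier, and its free fraction is at most $2\eps/y\le3\eps$.

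\emph{Restoring the corridor.} Fix $b$ as above. The number of examined cells is bounded above, and their heights are bounded below, independently of $\eps$. By Lemma~\ref{L:cost}, there is $k_0$ such that the exploration uses more than $k_0$ draws with probability at most $\zeta$. The corridor meets vertical lines in length $2\eps$. By the same lemma, for small $\eps$ a draw falls in it with probability at most $\zeta$. If none does, the exploration is the same for $O_{b,\eps}$.

Thus Lemma~\ref{L:barrier} applies with $\pi=1-5\zeta$ and $\varphi=3\eps$. For small $\eps$ its exponential factor is at least $1-\zeta$, and so
\[
P(T\ge t)\ge(1-7\zeta)\,t^{-6\eps/\lambda}\ge(1-\eta)\,t^{-\Lambda\eps}.
\]
For $t=e^{\eta/(\Lambda\eps)}$ the right side is $(1-\eta)e^{-\eta}\ge1-2\eta$.
\end{IEEEproof}

\step{With the margin rule the expected running time is polynomial}

\begin{IEEEproof}[Proof of Proposition~\ref{P:margin}]
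We now count cells of both types. Every cut in the first $k$ iterations lies midway between two samples whose coordinates across the cut differ by at least $\min(r_k,\eps)$. All cells therefore have sides at least $\min(r_k,\eps)/2$. For $k\ge k_1=(2/\eps)^{2n}$ we have $r_k\le\eps/2$, so there are at most $N_k=2^n\sqrt k$ cells up to the end of iteration $k$.

Each failed path check adds a possibly occupied cell, and \pa{} removes none. Each of the first $k$ iterations thus makes at most $N_k+1$ path checks and $N_k$ point checks. For $k\ge k_1$ their total cost is $O(k^{3/2})$.

Let $\gamma$ be the path of clearance $\eps$. We use the idea of \cite[Lemmas 7 and 8]{complete}. Whenever \pb{} is reached, some possibly occupied cell contains a point $x$ of $\gamma$. Otherwise a connected neighborhood of $\gamma$ would meet only possibly free cells. Removing the cell faces of dimension at most $n-2$ leaves this neighborhood connected, so a channel would exist.

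All sides of the cell containing $x$ are at most one. Its draw is therefore within maximum-norm distance $\eps/2$ of $x$ with conditional probability at least $p_0=(\eps/2)^n$. Such a draw is at least $\eps/2$ away from $\Ob$. From iteration $k_1$ on, it is not deleted, and it increases the number of cells.

Let $K$ be the iteration in which PCD stops, and put $k_2=16(4/\eps)^{2n}$. For integers $k\ge k_2$ we have $k\ge2k_1$ and $N_k\le p_0k/4$. The number of cells never decreases, so the Chernoff bound gives
\[
P(K>k)\le P\big(\mathrm{Bin}(\lceil k/2\rceil,p_0)\le p_0k/4\big)\le e^{-p_0k/16}\le e^{-k/k_2}.
\]
Since $T=O(\max(K,k_2)^{3/2})$, it follows that $E(T)=O(k_2^{3/2})=O(\eps^{-3n})$.
\end{IEEEproof}

\section{Conclusion and Future Work}
The number of iterations says little about the cost of PCD. Started with the straight segment, the basic algorithm has infinite expected running time already for one box with a sufficiently narrow gap. On the planar scenes of Proposition~\ref{P:typical}, both versions take time exponential in the inverse corridor width with probability close to one. The margin rule restores a polynomial bound in fixed dimension, for all closed obstacles.

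The lower bounds depend on keeping the colliding samples and on sampling every possibly occupied cell in every iteration, as specified in \cite{complete}. They do not cover other sampling schedules. The constants $\sigma$, $\lambda$ and $\pi_0$ that our proof yields are very small, and we do not know at which gap widths the effect becomes visible in experiments. It also remains open whether exponential growth occurs along hyperplanes of every slope, and how far the exponent $3n$ can be lowered.

\end{document}
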